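# Maximal deviations in surface functional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a surface functional model each subject is observed on its own random grid of times and locations. The errors of the local linear mean estimator are therefore correlated along whole rows and whole columns. We study the maximal deviation, over an interior rectangle, of the bias-corrected estimator from the average of the fully observed surfaces. Under smoothness, moment, weight and polynomial bandwidth conditions, we find its exact leading term, whatever the shares of time, location and their interaction in the variance. We then derive limit laws in which both domains act together. If the interaction share is polynomially small and the domains balance along a regular curve, the limit is Gumbel. Its centering is free of the covariance function, reverses the classical $\ln\ln n$ term, and contains a $\ln\ln\ln n$ term. If one domain prevails everywhere without the other vanishing, the design densities have nonzero derivatives, and the interaction share is $o(1/\ln\ln n)$, the limit belongs to an explicit family. It is Gumbel only when that share is of larger order than $1/\ln n$. For symmetric uniform designs with nondegenerate correlation, the Bickel–Rosenblatt critical value is asymptotically exact if and only if the share is of larger order than $(\ln n)^{-1/2}$.

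*AMS subject classifications:* primary 62G20; secondary 60G70, 62G15, 62R10.

*Keywords:* Crossed design; Gaussian field; Maximal deviation; Simultaneous confidence band; Surface functional data.

## 1. Introduction

The uniform error of mean estimators for curve data has been studied in detail. Li and Hsing [17] and Zhang and Wang [20] obtained uniform rates from sparse to dense sampling. For sparse curves, the maximal deviation has a Gumbel limit [21] of the type found by Bickel and Rosenblatt [5,19]. For sufficiently dense curves, it converges to the supremum of a Gaussian process [13]. Cai and Hu [9] and Lou and Wu [18] gave approximations that cover all sampling frequencies.

Chen, Hu and Zhu [10] introduced surface functional models, in which subject $i$ is measured at all combinations of $N_i$ times and $M_i$ locations. They showed that the variance of the local linear estimator has four terms. These arise from pairs of observations that share only the subject, a location, a time, or both coordinates. They also bounded the order of the stochastic uniform error by the standard deviation times $(\ln n)^{1/2}$. The pointwise limit law depends only on the sum of the four terms. We ask whether this is also true of the largest error, and what its distribution is when time and location both contribute.

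The classical theory does not answer this question, because the correlation does not decay along a row or a column as the bandwidths shrink. The closest results concern discrete Gaussian arrays with constant variance components. Nested components form Derrida's generalized random energy model [14], whose extremes were described by Bovier and Kurkova [8]. Bolthausen and Kistler [6,7] treated components that are not nested. For a symmetric array with row and column correlations, Heiny et al. [15, Theorems 2.1 and 2.2] proved the standard Gumbel law when the interaction share is of larger order than $\ln\ln n/(\ln n)^{1/2}$. They found a different limit when it is of order $1/\ln n$. In a surface model the field is smooth, the row effects vary along each row, and the variance shares vary over the domain. These features change the answer.

Our contributions, all under Assumption 1 below, are the following.

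(a) We identify the leading term of the maximal deviation, with an explicit remainder. It is the maximum over the domain of the ground-state energy of the model in [6], and it depends on how the variance is split.

(b) In three nondegenerate settings we give the correction to the Bickel–Rosenblatt formula. In one of them the maximum concentrates on a curve, and a triple logarithm enters the centering. In another we locate the exact threshold for validity of the classical formula. In both, the interaction share may vanish at any rate.

(c) When one domain prevails, the design densities have nonzero derivatives and the interaction is small, we obtain a family of limit laws and determine which member is Gumbel.

Section 2 defines the statistic, and Section 3 states and proves the theorems. Section 4 works out two designs, and Section 5 concludes. The lemmas are in Appendix A.

## 2. Methodology

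Write $x=(t,s)\in[0,1]^2$. The model of [10] is
$$Y_{ijk}=\mu(T_{ij},S_{ik})+U_i(T_{ij},S_{ik})+\epsilon_{ijk},\qquad i\le n,\ j\le N_i,\ k\le M_i .$$
The times have density $f_T$ and the locations have density $f_S$. The $U_i$ are copies of a centered continuous field $U$ with covariance $R$ and correlation $\rho$. The errors are copies of a centered variable $\epsilon$ with variance $\sigma^2$. All these random elements are independent, and $\mathcal X$ denotes the design.

The estimator $\hat\mu(x)$ is the intercept of the least squares plane centered at $x$, with weights $\xi_iK_{h_1}(T_{ij}-t)K_{h_2}(S_{ik}-s)$. Here $K_h=K(\cdot/h)/h$, and the nonrandom numbers $w_i=\xi_iN_iM_i\ge0$ sum to one. Put $v_0=\sum_iw_i^2$ and
$$v_2=\sum_i\frac{\xi_i^2N_i(N_i-1)M_i}{h_2},\quad v_3=\sum_i\frac{\xi_i^2N_iM_i(M_i-1)}{h_1},\quad v_4=\sum_i\frac{\xi_i^2N_iM_i}{h_1h_2},\quad v=v_2+v_3+v_4 .$$
By [10, Theorem 1], the asymptotic variance of $\hat\mu(x)$ is $A_1+\Sigma$, where $A_1=O(v_0)$, $\Sigma=A_2+A_3+A_4$, and
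$$A_2=\frac{v_2\|K\|^2R(x,x)}{f_S(s)},\qquad A_3=\frac{v_3\|K\|^2R(x,x)}{f_T(t)},\qquad A_4=\frac{v_4\|K\|^4\{R(x,x)+\sigma^2\}}{f_T(t)f_S(s)} .$$
Here $\|\cdot\|$ is the $L^2$ norm. We call $a^2=A_3/\Sigma$, $b^2=A_2/\Sigma$ and $c^2=A_4/\Sigma$ the time, location and interaction shares. They depend on $x$ and $n$. We take $a,b,c\ge0$ and put $\bar a=(1-a^2)^{1/2}$.

The term $A_1$ comes from $\bar U=\sum_iw_iU_i$, an error that would remain if the surfaces were fully observed. For a fixed closed rectangle $D\subset(0,1)^2$, define
$$e_n=\hat\mu-\mathrm E(\hat\mu\mid\mathcal X)-\bar U,\qquad \Delta_n=\sup_{x\in D}\frac{|e_n(x)|}{\Sigma(x)^{1/2}} .$$

Let $\kappa=K*K/\|K\|^2$ and $\lambda=\|K'\|^2/\|K\|^2$, and use the scaled coordinates $(\tau,\varsigma)=(t/h_1,s/h_2)$. Let $G_T,G_S,G_I$ be independent centered Gaussian fields with respective covariances
$$\kappa(\tau-\tau')\rho(x,x'),\qquad \kappa(\varsigma-\varsigma')\rho(x,x'),\qquad \kappa(\tau-\tau')\kappa(\varsigma-\varsigma').$$
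Note that $\kappa$ vanishes outside $(-2,2)$. By Lemma 2, it suffices to prove our theorems with $e_n/\Sigma^{1/2}$ replaced by
$$G=aG_T+bG_S+cG_I=aG_T+\bar aB,\qquad B=(bG_S+cG_I)/\bar a .$$

Throughout, $\ell_j=\ln(1/h_j)$, $u_j=(2\ell_j)^{1/2}$, $\ell=\ell_1+\ell_2$ and $d_n=\ell^{-1/2}\ln\ell$. The *grid* has mesh $\ell^{-2}$ in scaled coordinates. We write $O(\ell^{-\infty})$ for a quantity that is $O(\ell^{-k})$ for every $k$, and "w.h.p." for "with probability tending to one". The positive constants $C$ and $c_0$ may change from line to line.

## 3. Theoretical results

### 3.1. The leading term

Let $\omega_i=\{1+(N_ih_1)^{-1}\}\{1+(M_ih_2)^{-1}\}-1$, so that $\sum_iw_i^2\omega_i\sim v$ as the bandwidths shrink.

**Assumption 1.**

(A) $K\in C^\infty(\mathbb R)$ is a symmetric probability density supported on $[-1,1]$.

(B) The functions $f_T,f_S,R$ are infinitely differentiable, and $f_T$, $f_S$ and $R(x,x)$ are positive. All moments of $\sup|U|$ and $\epsilon$ are finite.

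(C1) For some $\delta>0$, we have $\min(h_1,h_2)\ge n^{-1/\delta}$, $h_1^4+h_2^4=O(v)$, and
$$v+\max_iw_i=O(n^{-\delta}),\qquad \max_iw_i(\omega_i^{1/2}+\omega_i)=O(n^{-\delta}v^{1/2}).$$

(C2) The limits $\gamma=\lim\ell_1/\ell$ and $\bar v_j=\lim v_j/v$, $j=2,3,4$, exist.

**Remark 1.** Condition (C1) gives $\ell_1\asymp\ell_2\asymp\ln n$, so $0<\gamma<1$. For equal grid sizes growing at most polynomially, it holds in all nine sampling cases of [10] with the bandwidths in Table 2 there. Condition (C2) always holds along subsequences.

**Remark 2.** The proof of Lemma 2 gives $\sup|\bar U|=O_p(v_0^{1/2})$ and, for $\mu\in C^2$, a conditional bias that is uniformly $O_p(h_1^2+h_2^2)$. Suppose that $\mu\in C^2$ and $(h_1^4+h_2^4)\ln n=o(v)$. Then $e_n$ may be replaced in every theorem by $\hat\mu-\sum_iw_i(\mu+U_i)$. If also $v_0\ln n=o(v)$, it may be replaced by $\hat\mu-\mu$.

Let $\mathcal K=\{z\in\mathbb R^3:z_1^2\le2\ell_1,\ z_2^2\le2\ell_2,\ |z|^2\le2\ell\}$. Direct maximization gives
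$$H(x):=\max_{z\in\mathcal K}(az_1+bz_2+cz_3)=\begin{cases}au_1+(1-a^2)^{1/2}u_2,&\ell a^2>\ell_1,\\ bu_2+(1-b^2)^{1/2}u_1,&\ell b^2>\ell_2,\\ (2\ell)^{1/2},&\text{otherwise.}\end{cases}$$

**Theorem 1** (*Leading term*). *Under Assumption 1 there is a constant $C$ such that, w.h.p.,*
$$\Big|\Delta_n-\max_DH\Big|\le Cd_n,\qquad \Big|\sup_D|e_n|-\max_D\Sigma^{1/2}H\Big|\le Cv^{1/2}d_n .$$

**Proof.** Let $g=1$ or $g=(\Sigma/v)^{1/2}$. We compare $\sup g|G|$ with $\max gH$.

In the coordinates $(\tau,s)$, the set $D$ is covered by $C\ell/h_1$ squares of side $\ell^{-1/2}$. Lemma 1(ii) therefore gives, for $y\asymp\ell^{1/2}$,
$$\Pr\big(\sup_D|G_T|>y\big)\le C\ell^{1/2}e^{\ell_1-y^2/2},\tag{1}$$
and similarly for $G_S$. Combining this with a union bound over the grid and Lemma 1(i), we have w.h.p., everywhere on $D$,
$$G_T^2\le2\ell_1+C\ln\ell,\quad G_S^2\le2\ell_2+C\ln\ell,\quad G_T^2+G_S^2+G_I^2\le2\ell+C\ln\ell.\tag{2}$$
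Thus $(G_T,G_S,G_I)\in(1+C\ell^{-1}\ln\ell)\mathcal K$, which proves the upper bound.

For the lower bound, let $x_0=(t_0,s_0)$ maximize $gH$. In a subsquare of $D$ of side $1/\ell$ containing $x_0$, take a $J_1\times J_2$ lattice $(t_j,s_k)$ with spacings $2h_1$ and $2h_2$. Then $J_l\asymp e^{\ell_l}/\ell$. Replace $g,a,b,c$ by their values at $x_0$, $G_T(t_j,s_k)$ by $G_T(t_j,s_0)$, and $G_S(t_j,s_k)$ by $G_S(t_0,s_k)$. By Lemma 1(i), this changes $gG$ by at most $C\ell^{-1/2}$ w.h.p. The resulting row, column and interaction variables are independent standard normals.

Let $z^0\ge0$ attain $H(x_0)$, and put $z=(1-C\ell^{-1}\ln\ell)z^0$. With $\Phi$ the normal distribution function, $p_l=1-\Phi(z_l)\ge c_0\ell^{-1/2}e^{-z_l^2/2}$. Let $V$ count the lattice points at which the three variables exceed $z_1,z_2,z_3$, respectively. Then
$$\frac{\operatorname{Var}V}{(\mathrm EV)^2}\le\frac1{J_1p_1}+\frac1{J_2p_2}+\frac1{J_1J_2p_1p_2p_3}.$$
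For large $C$, the three constraints defining $\mathcal K$ make the three terms tend to zero. Hence $V>0$ w.h.p. □

The last step is the second moment argument of [6]. When $v_0=o(v\ln n)$, Theorem 1 also gives the exact leading term of $\sup_D|\hat\mu-\mathrm E(\hat\mu\mid\mathcal X)|$. In the setting of Remark 1, this covers every case of [10] except Ultra-Dense+Ultra-Dense.

### 3.2. Gumbel limits

For a function $\pi_n:D\to[0,1]$, define
$$\mathcal N(u;\pi_n)=\frac{2\lambda\,ue^{-u^2/2}}{(2\pi)^{3/2}h_1h_2}\int_D\pi_n(x)\{(1-a^2)(1-b^2)\}^{1/2}dx .$$
The Bickel–Rosenblatt approximation treats all high peaks as a Poisson process. It would give $\Pr(\Delta_n\le u)\approx\exp\{-\mathcal N(u;1)\}$.

Let $a_\infty,b_\infty$ be the limits of $a,b$. If $\bar v_4=0$, then $a_\infty^2$ equals
$$q(x)=\frac{\bar v_3f_S(s)}{\bar v_3f_S(s)+\bar v_2f_T(t)} .$$
We call $\mathcal C=\{x\in D:q(x)=\gamma\}$ the *balance curve*. Integrals over $\mathcal C$ are taken with respect to length.

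**Assumption 2.** One of the following holds.

(D1) $\bar v_4>0$. The set $\{a_\infty^2<\gamma,\ b_\infty^2<1-\gamma\}$ meets $D$, and $\{a_\infty^2=\gamma\}\cup\{b_\infty^2=1-\gamma\}$ has zero area in $D$.

(D2) $\bar v_4=0$ and $\mathcal C$ meets the interior of $D$. The derivatives $f_T'$ and $f_S'$ have finitely many zeros and do not vanish together on $\mathcal C$.

(D3) $\bar v_4=0$, $f_T=f_S=1$, $h_1=h_2$, $v_2=v_3$, and $1-|\rho(x,x')|\ge c_0|x-x'|^2$.

Under (D1) or (D2), let $\pi_n$ be the indicator of
$$D_n=\{x\in D:\ \ell a^2<\ell_1+\tfrac14\ln\ell,\ \ \ell b^2<\ell_2+\tfrac14\ln\ell\}.$$
Under (D3), let
$$\pi_n=2\Phi\{(\ell c^2+\ln\ell)/(2\ell)^{1/2}\}-1 .$$

**Theorem 2** (*Corrected Bickel–Rosenblatt formula*). *Under Assumptions 1 and 2,*
$$\sup_{u\ge1}\big|\Pr(\Delta_n\le u)-\exp\{-\mathcal N(u;\pi_n)\}\big|\to0 .$$

**Proof.** Put $L=\ell v_4/v+\ln\ell$, so that $L\to\infty$ and $\ell c^2+\ln\ell\asymp L$.

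We first record an area formula under (D2). The function $q_n=a^2/(a^2+b^2)$ tends to $q$ in $C^2$. Moreover, $\nabla q\ne0$ on $\mathcal C$, and $\mathcal C$ meets each line parallel to an axis in finitely many points. Let $J(x)$ be intervals of length $O(L/\ell)$ whose endpoints tend uniformly to $\gamma$. Suppose that the endpoints at $x$ and $x'$ differ by at most $\{C|x-x'|+o(1)\}L/\ell$. Subdividing a rectangle $P\subset D$ and applying the coarea formula on each piece gives
$$\operatorname{area}\{x\in P:q_n(x)\in J(x)\}=\int_{\mathcal C\cap P}\frac{|J|}{|\nabla q|}+o(L/\ell).\tag{3}$$
The set $D_n$ has this form, with
$$|J(x)|\sim(\ell c^2+\tfrac12\ln\ell)/\ell.\tag{4}$$

By monotonicity, it suffices to consider levels $u\ge1$ with $\mathcal N(u;\pi_n)\to\nu\in(0,\infty)$. Put $\ell_0=0$ under (D1) or (D2), and $\ell_0=\frac12\ln\ell$ under (D3). In the three cases, $\int\pi_n$ has order $1$, $L/\ell$ and $\min(1,L\ell^{-1/2})$, respectively. Since $L\asymp\ell$ under (D1), we always have
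$$u^2/2=\ell-\tfrac12\ln\ell+\ell_0+O(\ln L).\tag{5}$$

In scaled coordinates, $G$ satisfies the conditions of Lemma 3 with $y_0=u$. Indeed, $1-a^2$ and $1-b^2$ are bounded away from zero, and $0\le\kappa(\tau)\le1-c_0\min(\tau^2,1)$. Also,
$$\operatorname{Var}\nabla G=\lambda\operatorname{diag}(1-b^2,1-a^2)+o(1).$$
The expected number of peaks within scaled distance one of $\partial D$ is at most $\ell^C(h_1+h_2)$. Thus $\{\sup_D|G|>u\}$ agrees w.h.p. with the event that $D$ contains a peak.

For real $\varepsilon$, call a peak *$\varepsilon$-admissible* if, at its position,
$$G_T^2/2\le\ell_1+\ell_0+\varepsilon L,\qquad G_S^2/2\le\ell_2+\ell_0+\varepsilon L.\tag{6}$$
Let $\nu_n(\varepsilon)$ be the expected number of these peaks in $D$.

*Step 1: $\lim_{\varepsilon\to0}\limsup_n|\nu_n(\varepsilon)-\nu|=0$.*

By symmetry, consider positive peaks. Write the height as $y=(u^2+2W_0)^{1/2}$. In the intensity of Lemma 3(iii), $W_0$ has the standard exponential weight, up to a factor $1+o(1)$.

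Let $\phi\in[0,\pi/2]$ be the polar angle of $(a,b)$. Given $G=y$, the vector $(G_T,G_S)$ is the rotation through $\phi$ of
$$\big((1-c^2)^{1/2}y-cW_2,\ W_1\big),\tag{7}$$
and $G_I=cy+(1-c^2)^{1/2}W_2$, where $W_1,W_2$ are independent standard normals. The gradient $\nabla G$ is independent of $G$ at the same point, and its covariance with $(G_T,G_S,G_I)$ is $O(h_1+h_2)$. Conditioning also on $\nabla G=0$ therefore changes the left sides of (6) by $o(1)$, outside probability $O(\ell^{-\infty})$.

Put $W=W_0+W_1^2+W_2^2$. Since $\mathcal N(u;1)\le\ell^C$, we may restrict attention to $W\le\ln^{3/2}\ell$.

Under (D1), $G_T^2/(2\ell)\to a_\infty^2$ and $G_S^2/(2\ell)\to b_\infty^2$. Dominated convergence proves the claim.

Under (D2) or (D3), let $(2\mathcal E)^{1/2}$ and $\psi$ be the length and angle of (7). Then
$$\mathcal E=u^2/2-\ell c^2+O\{W+(LW)^{1/2}\}+o(L),\qquad \psi=\arctan(W_1/y)+o(L/\ell).$$
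Condition (6) says that $\mathcal E\cos^2(\phi+\psi)$ lies between $\mathcal E-\ell_2-\ell_0-\varepsilon L$ and $\ell_1+\ell_0+\varepsilon L$. By (5), this interval has length at most $C(L+W)$. For fixed $(W_0,W_1,W_2)$ and small $|\varepsilon|$, its length is
$$\ell c^2+\tfrac12\ln\ell+\ell_0+2\varepsilon L+o(L).\tag{8}$$

Under (D2), integrate first over $x$. Since $q_n=\cos^2\phi$, formula (3) applies with $|J|$ equal to (8) divided by $\ell$. This agrees with (4) up to $\{2\varepsilon+o(1)\}L/\ell$. The area is always at most $C(1+W)L/\ell$, so dominated convergence proves the claim.

Under (D3), we have $\phi=\pi/4$. Condition (6) then bounds the absolute product of the two coordinates in (7) by the length of the interval. For fixed $W_0,W_2$ it becomes
$$|W_1|\le\{\ell c^2+\ln\ell+2\varepsilon L+o(L)\}/(2\ell)^{1/2}.$$
It always implies $|W_1|\le C(1+W_2^2)L\ell^{-1/2}$. Integrating first over $W_1$ and using dominated convergence proves the claim.

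*Step 2: for each $\varepsilon>0$, w.h.p. all peaks in $D$ are $\varepsilon$-admissible.*

By (1), w.h.p. $G_T^2/2\le\ell_1+\frac12\ln\ell+\ln L$ on $D$, and similarly for $G_S$. This settles (D1) and (D3).

Under (D2), it shows that w.h.p. all peaks are $1$-admissible. In (7), $1$-admissibility and $W\le\ln^{3/2}\ell$ force $|q_n-\ell_1/\ell|=o(L\ell^{-1/2})$. Hence w.h.p. all peaks lie in
$$D^*=\{x\in D:|q_n-\ell_1/\ell|\le L\ell^{-1/2}\}.$$
The $\ell^{-1/2}$-neighborhood of $D^*$ has area $O(L\ell^{-1/2})$. In the coordinates $(\tau,s)$, the set $D^*$ is therefore covered by $CL\ell^{1/2}/h_1$ squares of side $\ell^{-1/2}$. Lemma 1(ii) gives
$$\Pr\big(\sup_{D^*}G_T^2/2>\ell_1+\varepsilon L\big)\le CLe^{-\varepsilon L}\to0 .$$
The same argument applies to $G_S$.

*Step 3: Poisson approximation.*

Fix small $\varepsilon,\varepsilon'>0$ and retain only the $(-\varepsilon)$-admissible peaks. Under (D2), also require $x\in D^*$ and $|f_T'(t)|,|f_S'(s)|\ge\varepsilon'$. Under (D3), also require $G_I^2/2\le L^2$. By Step 1 and (3), the expected number removed by these extra requirements vanishes as $n\to\infty$ and then $\varepsilon'\to0$.

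Divide the scaled plane into unit squares $Q$, and let $I_Q$ indicate that $Q$ contains a retained peak. Call two squares neighbors if their time indices, or their location indices, differ by at most three. Each $I_Q$ is independent of the family of its non-neighbors.

We bound the two sums in Lemma 4. Since $\mathrm EI_Q\le\ell^Ch_1h_2$, the first is at most $\ell^C(h_1+h_2)$. By Lemma 3(ii), pairs that are close in both indices contribute $o(1)$ to the second. The same lemma shows that $\sum_Q\mathrm EI_Q$ differs by $o(1)$ from the expected number of retained peaks.

By symmetry, it remains to treat pairs $Q,Q'$ that are close only in the time index. Since $G^2\le G_T^2+B^2$, a retained peak in $Q'$ forces, by (5) and (6),
$$\sup_{Q'}B^2/2\ge\ell_2-\tfrac12\ln\ell+\varepsilon L-C\ln L.\tag{9}$$
This event is independent of $I_Q$. The $\tau$-derivative of $B$ has variance $O(L/\ell)$, so $Q'$ is covered by $C(\ell L)^{1/2}$ boxes to which Lemma 1(ii) applies. Hence (9) has probability at most
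$$L^Ce^{-\varepsilon L}\ell^{1/2}h_2.\tag{10}$$

For given $Q$, under (D1) there are at most $CL^2/(\ell^{1/2}h_2)$ possible squares $Q'$, because $L\asymp\ell$. Under (D2) the same bound holds with $C$ depending on $\varepsilon'$. Indeed, $Q'$ must meet $D^*\cap\{|f_S'|\ge\varepsilon'\}$, and $q_n(t,\cdot)$ has boundedly many monotone pieces. Under (D3) the bound holds for the squares with $|s-s'|\le L^2\ell^{-1/2}$. By (10), all these pairs together contribute at most $L^Ce^{-\varepsilon L}\sum_Q\mathrm EI_Q\to0$.

Finally consider (D3) with $|s-s'|>L^2\ell^{-1/2}$, which is possible only if $L^2\le\ell^{1/2}$. At a retained peak,
$$G_T^2/2\ge(u^2-G_S^2-G_I^2)/2\ge\ell_1-2L^2 .$$
By Lemma 1(i),(iii) and the condition on $\rho$, the probability that $G_T$ is this large in both squares is at most $\ell^Ch_1\exp(2L^2-c_0L^4)$. Independently, (9) must hold in both squares, which has probability at most $\ell^Ch_2^2$. There are $O(h_1^{-1}h_2^{-2})$ pairs and $L\ge\ln\ell$, so their total contribution vanishes.

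Lemma 4 now shows that the probability of no retained peak is $\exp(-\sum_Q\mathrm EI_Q)+o(1)$. By Step 2, the probability that some peak is not retained is at most $\nu_n(\varepsilon)-\sum_Q\mathrm EI_Q+o(1)$. Letting $n\to\infty$, then $\varepsilon'\to0$, then $\varepsilon\to0$, gives $\Pr(\sup_D|G|\le u)\to e^{-\nu}$. □

Truncating individual components before counting exceedances is a standard device for random energy models [6,8], and [15] uses Poisson approximation for its array. The additional point here is that the truncation levels in Steps 2 and 3 match to within $o(L)$, even when $L$ is only $\ln\ln n$.

**Corollary 3.** *Suppose that Assumptions 1 and 2 hold.*

(i) *Under (D2), the distance from $\mathcal C$ to any maximizer of $|e_n|/\Sigma^{1/2}$ tends to zero in probability. If also $v_4/v=o(\ell^{-1}\ln\ell)$, then*
$$\Pr\big\{(2\ell)^{1/2}\Delta_n\le2\ell-\tfrac12\ln\ell+\ln\ln\ell+\ln C_*+z\big\}\to e^{-e^{-z}},$$
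*where*
$$C_*=\frac{\lambda\{\gamma(1-\gamma)\}^{1/2}}{2\pi^{3/2}}\int_{\mathcal C}\frac1{|\nabla q|}.$$

(ii) *Fix $\alpha\in(0,1)$, and let $u_\alpha\ge1$ solve $\mathcal N(u_\alpha;1)=-\ln(1-\alpha)$. Then*
$$\Pr(\Delta_n\le u_\alpha)=(1-\alpha)^{\bar\pi_n}+o(1),\qquad \bar\pi_n=\mathcal N(u_\alpha;\pi_n)/\mathcal N(u_\alpha;1).$$
*Under (D2) this probability tends to one. Under (D3) it tends to $1-\alpha$ if and only if $\ell^{1/2}v_4/v\to\infty$.*

**Proof.** Under (D2), $\max H/(2\ell)^{1/2}$ tends to one on $D$, and to a smaller limit on each closed subrectangle disjoint from $\mathcal C$. Theorem 1 gives the first assertion. The others follow by substituting (3), (4) and the definition of $\pi_n$ into Theorem 2. □

**Remark 3.** The classical centering is $2\ell+\frac12\ln\ell+O(1)$. The centering in (i) reverses the second term and adds a third. It involves neither $R$ nor $\sigma^2$. For a symmetric uniform design with $\bar v_4>0$, condition (D1) holds with $D_n=D$, so the classical critical value is exact there as well.

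### 3.3. Limits that are not Gumbel

We next suppose that the balance curve misses $D$. Without loss of generality, time is the prevailing domain.

**Assumption 3.** We have $\bar v_2>0$, $(v_4/v)\ln\ell\to0$, and $q>\gamma$ on $D$. Moreover, $f_T'(t)f_S'(s)\ne0$ on $D$.

For large $n$, $H=au_1+\bar au_2$ is then maximized at the corner $x_*=(t_*,s_*)$ that minimizes $q$. A subscript $*$ denotes a value at $x_*$. The slopes $H_1=|\partial_tH(x_*)|$ and $H_2=|\partial_sH(x_*)|$ are of order $\ell^{1/2}$. Put
$$\theta_1=\frac{u_1}{a_*},\quad\theta_2=\frac{u_2}{\bar a_*},\quad k_j=\ln\frac{2\pi\theta_jH_j}{\lambda^{1/2}},\quad m_n=H_*-\frac{k_1}{\theta_1}-\frac{k_2}{\theta_2},\quad\vartheta_n=c_*\theta_2 .$$
Then $\vartheta_n^2\asymp\ell v_4/v$, and
$$\theta_1/\theta_2\to p=\Big\{\frac{\gamma(1-q_*)}{(1-\gamma)q_*}\Big\}^{1/2}\in(0,1).$$

Let $(\beta_j)$ be a Poisson process on $\mathbb R$ with intensity $e^{-\beta}d\beta$. Let $\zeta_j$ be standard normals, independent of each other and of $(\beta_j)$. For $\vartheta<\infty$, define
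$$\Xi_\vartheta=\mathrm E\Big[\max_j\exp\{p(\beta_j+\vartheta\zeta_j-\vartheta^2/2)\}\ \Big|\ (\beta_j)\Big].$$
Set $\Xi_\infty=\Gamma(1-p)$, where $\Gamma$ is the gamma function.

**Theorem 4** (*One prevailing domain*). *Under Assumptions 1 and 3, if $\vartheta_n\to\vartheta\in[0,\infty]$, then*
$$\Pr\{\theta_1(\Delta_n-m_n)\le z\}\to\big\{\mathrm E\exp(-e^{-z}\Xi_\vartheta)\big\}^2 .$$
*The limit is of Gumbel type if and only if $\vartheta=\infty$. For $\vartheta=0$ it equals*
$$\Big\{\int_0^\infty\exp(-y-e^{-z}y^{-p})\,dy\Big\}^2.\tag{11}$$

**Proof.** *Step 1: localization.* For either sign, put $\delta_1=\pm G_T-u_1$ and $\delta_2=\pm B-u_2$. By (2), w.h.p. $\delta_1\le Cd_n$ and $u_1\delta_1+u_2\delta_2\le C\ln\ell$ on $D$. Also,
$$\pm G=H(x)+(a-\bar au_1/u_2)\delta_1+(\bar a/u_2)(u_1\delta_1+u_2\delta_2).$$
Both $a-\bar au_1/u_2$ and $\bar a$ are bounded below by a positive constant, and $H_*-H(x)\ge c_0\ell^{1/2}|x-x_*|$. Consequently, wherever $\pm G\ge H_*-Cd_n$,
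$$|\delta_1|+|\delta_2|\le C'd_n,\qquad|x-x_*|\le C'\ell^{-1}\ln\ell.\tag{12}$$
By Theorem 1 this applies to the maximizer. We may therefore work on the corner square of side $\ell^{-1}\ln^2\ell$.

Realize $G_T(x)$ as $\mathcal G(\tau,x)$, where $\mathcal G$ has covariance $\kappa(\tau-\tau')\rho(x,x')$ with $\tau$ and $x$ free. Put $F_T(\tau)=\mathcal G(\tau,x_*)$, and define $F_S(\varsigma)$ in the same way. Both are stationary with covariance $\kappa$. With $c_1=c_*/\bar a_*$, set
$$B^*=(1-c_1^2)^{1/2}F_S+c_1G_I,$$
$$G^\pm=H_*-H_1|t-t_*|-H_2|s-s_*|+a_*(\pm F_T-u_1)+\bar a_*(\pm B^*-u_2).$$
The argument for (12) applies equally to $G^\pm$.

Call a grid point *relevant* if $|G_T|\ge u_1-Cd_n$ and $|B|\ge u_2-Cd_n$ there, or if the same holds for $(F_T,B^*)$. The expected number of relevant points is $\ell^{O(1)}$. On the corner square, $G_T-F_T$ and $B-B^*$ have standard deviations $O(\ell^{-1}\ln^2\ell)$. The pairs $(G_T,F_T)$ and $(B,B^*)$ are independent. By Lemma 1(iv), w.h.p. both differences are $O(\ell^{-1}\ln^3\ell)$ at every relevant point. Lemma 1(i), (12) and Taylor expansion of $H$ give
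$$\sup_D|G|=\max_\pm\sup G^\pm+o_p(\ell^{-1/2}).\tag{13}$$

*Step 2: reduction to separate times.* Apply Lemma 3 to $F_T$ with $y_0=u_1-Cd_n$ and $C$ large. Let the peaks be $\tau_i=t_i/h_1$, with signs $\iota_i$. W.h.p. they are more than $20$ apart, and none lies within distance one of an endpoint.

The maximizer in (13) lies at some scaled time distance $\chi\le\ell^{-2/5}$ from a peak $\tau_i$ of the same sign. Moving to $\tau_i$ increases $|F_T|$ by at least $c_0\ell^{1/2}\chi^2$.

At a given point, $\partial_\tau G_I$ is independent of the values of $G_T,B,F_T,B^*$. Hence it is w.h.p. at most $C(\ln\ell)^{1/2}$ in absolute value at all relevant points. The move therefore changes $B^*$ by at most
$$Cc_1\{(\ln\ell)^{1/2}\chi+\ell^{1/2}\chi^2\}.$$
It changes the linear terms by $o(\ell^{-1/2})$. The net loss is at most $Cc_1^2\ell^{-1/2}\ln\ell+o(\ell^{-1/2})$, which is $o(\ell^{-1/2})$ by Assumption 3. Thus
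$$\theta_1(\sup_D|G|-m_n)=\max_i\{\alpha_i+(\theta_1/\theta_2)\eta_i\}+o_p(1),\tag{14}$$
where, with $B_i=B^*(\tau_i,\cdot)$,
$$\alpha_i=u_1(|F_T(\tau_i)|-u_1)-\theta_1H_1|t_i-t_*|+k_1,$$
$$\eta_i=\sup_s\big[u_2\{\iota_iB_i(s/h_2)-u_2\}-\theta_2H_2|s-s_*|+k_2\big].$$
We call $\alpha_i$, and the analogous quantity in brackets, the *score* of a peak. Given $F_T$, we have $B_i=(1-c_1^2)^{1/2}F_S+c_1F_i$, where the $F_i=G_I(\tau_i,\cdot)$ are independent copies of $F_S$.

By Lemma 3(iii), the expected number of scores $\alpha_i>z$ with a given sign is asymptotic to
$$\frac{\lambda^{1/2}}{2\pi}\int_0^\infty e^{-z+k_1-\theta_1H_1t}\,dt=e^{-z}.$$
Lemmas 3(ii) and 4 show that the scores of the two signs converge to independent Poisson processes with intensity $e^{-\alpha}d\alpha$. The same argument applies to the peaks of $F_S$ and of each $B_i$. In particular, each $\eta_i$ is asymptotically standard Gumbel.

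Since $y^2/2\ge\ell_j+u_j(y-u_j)$, the intensity of the $\alpha_i$ is at most $Ce^{-\alpha}$. The same inequality and Lemma 1(ii) give $\Pr(\eta_i>z\mid F_T)\le Ce^{-z}$ for $z=O(\ln^2\ell)$. All $\alpha_i$ exceed $-C\ln^2\ell$. For fixed $z$ and $p<p'<1$, the expected number of terms in (14) that exceed $z$ and have $\alpha_i<-A$ is thus eventually at most
$$C\int_{-\infty}^{-A}e^{(1/p'-1)\alpha}\,d\alpha .$$
This vanishes as $A\to\infty$. It remains to find the joint limit of finitely many $\eta_i$, whose conditional law depends on $F_T$ only through the signs.

*Step 3: finite $\vartheta$.* Here $c_1=O(\ell^{-1/2})$. The supremum defining $\eta_i$ is w.h.p. attained where $\iota_iB_i\ge u_2-Cd_n$. By Lemma 1(iv) and a union bound over the grid, $\iota_iF_S\ge u_2-C'd_n$ there. That point is therefore within $\ell^{-2/5}$ of a peak $\varsigma_j$ of $F_S$ with sign $\iota_i$.

W.h.p. there are $\ell^{O(1)}$ such peaks, more than $20$ apart, and they are independent of the $F_i$. By the Borell–TIS inequality for $F_i'$, the oscillations of $F_i$ on their $\ell^{-2/5}$-neighborhoods are uniformly $o_p(1)$. Writing $\beta_j$ for their scores and using $c_1u_2=\vartheta_n$, we obtain
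$$\eta_i=\max_j(\beta_j+\vartheta_n\zeta_{ij}-\vartheta_n^2/2)+o_p(1).\tag{15}$$
Here the $\zeta_{ij}=\iota_iF_i(\varsigma_j)$ are conditionally independent standard normals. The intensity bound $Ce^{-\beta}$ and the normal tail allow us to discard $\beta_j<-A$ as $A\to\infty$. Hence (15) passes to the limit, with one Poisson process $(\beta_j)$ for each sign.

*Step 4: infinite $\vartheta$.* Count the peaks of the $B_i$ whose scores lie in fixed bounded intervals. For $i'\ne i$, write $B_{i'}=\varrho B_i+(1-\varrho^2)^{1/2}B'$, where $\varrho=1-c_1^2$ and $B'$ is an independent copy of $B_i$.

Consider a counted peak of $B_i$ with absolute height $y\sim u_2$. Apart from the exceptions in Lemma 3(ii), $|B_i|\le y$ within distance $20$ of it. A counted peak of $B_{i'}$ in that interval has absolute height at least $y-C/u_2$. It therefore forces, on that interval,
$$\sup|B'|\ge\frac{c_1^2y-C/u_2}{2c_1}\sim\frac{\vartheta_n}2\to\infty .$$
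This has conditional probability $o(1)$. The expected number of neighboring pairs thus vanishes, and Lemma 4 makes the score processes asymptotically independent. With the tail bound in Step 2, the $\eta_i$ converge to independent standard Gumbel variables.

*Step 5: the limit law.* In both cases, the limiting $\eta_i$ of each sign are i.i.d. given $(\beta_j)$, and $e^{p\eta_i}$ has conditional mean $\Xi_\vartheta$. The number of them with $\alpha_i+p\eta_i>z$ is conditionally Poisson with mean $e^{-z}\Xi_\vartheta$. The two signs are independent, which proves the limit. Formula (11) follows because $e^{-\max_j\beta_j}$ is standard exponential.

Each limiting $\eta_i$ is standard Gumbel, so $\mathrm E\Xi_\vartheta=\Gamma(1-p)$. The upper tail of the limit is therefore asymptotic to $2\Gamma(1-p)e^{-z}$. The only Gumbel distribution function with this tail is $\exp\{-2\Gamma(1-p)e^{-z}\}$. By Jensen's inequality, the limit equals it only if $\Xi_\vartheta$ is constant. For finite $\vartheta$ we have $\Xi_\vartheta\ge c_0e^{p\max_j\beta_j}$, which is unbounded. □

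The limit of (15) is the distribution of Hüsler and Reiss [16]. A related maximum of Poisson points with normal perturbations occurs in [15, Theorem 2.2]. The failure of the Gumbel law comes from crossing: the competing times all draw on the same few extreme locations.

## 4. Two designs

Take $h_1=h_2=h$ and equal weights. In both designs below, $v_2=v_3$ and $\gamma=1/2$. For $mh\ge1$, the interaction share has order $1/(mh)$.

### 4.1. Equal grids

Let $N_i=M_i=m\asymp n^\alpha$ and $h\asymp(nm)^{-1/5}$, with $\alpha>1/4$. This is the Ultra-Dense+Ultra-Dense case of [10], and $v_4/v$ is polynomially small. The balance curve is $\{f_T(t)=f_S(s)\}$.

Suppose that both densities equal $1/2+t$ on $[0,1]$. For $D=[1/4,3/4]^2$, Corollary 3(i) applies with $C_*=\lambda/(2\pi^{3/2})$. For $D=[0.1,0.3]\times[0.7,0.9]$, the limit is (11) with $p=(2/3)^{1/2}$. The same estimator thus has a Gumbel limit on one rectangle and a non-Gumbel limit on another, for every covariance allowed by Assumption 1.

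### 4.2. Complementary grids

Let half the subjects have $(N_i,M_i)=(1,m)$ and half have $(m,1)$. Take $h=n^{-\beta}$ with $1/5<\beta<1$, and let $mh\to\infty$. Then $v\asymp1/(nh)$ and $v_0=1/n$. By Remark 2, for $\mu\in C^2$ the results concern $\hat\mu-\mu$ itself.

Under (D3), the band $\hat\mu\pm u_\alpha\Sigma^{1/2}$ has limiting coverage $1-\alpha$ exactly when $mh/(\ln n)^{1/2}\to\infty$. Under Assumption 3, the limit in Theorem 4 is Gumbel exactly when $mh/\ln n\to0$.

## 5. Conclusion

The total variance determines the pointwise error in a surface functional model, but not the largest error. Its division among time, location and interaction affects the leading constant, the centering and the type of the limit law.

Theorem 1 covers every configuration allowed by Assumption 1, whereas the limit laws need Assumption 2 or 3. For example, we give no limit law when one domain prevails everywhere and either $\bar v_4>0$ or $H$ has an interior maximum. We also give none for $\hat\mu-\mu$ when $\bar U$ cannot be neglected. The errors in our approximations can decay very slowly, so the formulas should not be read as finite-sample calibrations.

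## Appendix A. Lemmas

Call a sequence of centered, unit-variance Gaussian fields on boxes in $\mathbb R^k$, $k\le2$, *regular* if the derivatives of each order have uniformly bounded variances. The fields $G_T,G_S,G_I,G$ are regular in scaled coordinates. In addition, $G_T$ is regular in $(\tau,s)$ and $G_S$ in $(t,\varsigma)$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm.

**Lemma 1.** *Let $F$ be regular, and let $Z,Z'$ be jointly normal standard variables with correlation $\varrho$.*

(i) *Suppose that the box is covered by $n^{O(1)}$ unit cubes. For each $A$ there is $C$ such that, with probability at least $1-n^{-A}$, $F$ and its derivatives up to order three are bounded by $C\ell^{1/2}$.*

(ii) *Let $y\asymp\ell^{1/2}$. Suppose that, after a box $P$ is rescaled to the unit cube, $\|F(\mathbf p)-F(\mathbf p')\|_2\le C\ell^{-1/2}|\mathbf p-\mathbf p'|$ on it. Then $\Pr(\sup_P|F|>y)\le C\ell^{-1/2}e^{-y^2/2}$.*

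(iii) *For $y>0$, $\Pr(|Z|>y,|Z'|>y)\le4\exp\{-y^2/2-(1-|\varrho|)y^2/4\}$.*

(iv) *If $\|Z-Z'\|_2\le\varepsilon=O(\ell^{-1/2})$, then $\Pr(|Z-Z'|>\varepsilon\ln\ell\mid Z)=O(\ell^{-\infty})$ uniformly on $|Z|\le C\ell^{1/2}$.*

**Proof.** Part (i) follows from Dudley's bound and the Borell–TIS inequality [1] on each unit cube.

For (ii), regress $F$ on its value at one point of $P$, and let $V$ be the supremum of the absolute residual. The same two inequalities give bounded exponential moments of every order for $\ell^{1/2}V$. Now use the independence of $V$ and the chosen value, together with $1-\Phi(y-V)\le\{1-\Phi(y)\}e^{(y+1)V}$.

For (iii), apply the normal tail bound to $\pm Z\pm Z'$. In (iv), the conditional mean of $Z-Z'$ is $O(\varepsilon^2\ell^{1/2})=O(\varepsilon)$, and its conditional variance is at most $\varepsilon^2$. □

**Lemma 2.** *Under Assumption 1, let $g=1$ or $g=(\Sigma/v)^{1/2}$, and let $\mathcal F_n$ be the distribution function of $\sup_Dg|G|$. For some $\delta'>0$, uniformly in $u$,*
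$$\mathcal F_n(u-n^{-\delta'})-o(1)\le\Pr\big(\sup_Dg|e_n|/\Sigma^{1/2}\le u\big)\le\mathcal F_n(u+n^{-\delta'})+o(1).$$

**Proof.** Put $\mathbf z_{ijk}=(1,(T_{ij}-t)/h_1,(S_{ik}-s)/h_2)^\top$ and $K_{ijk}=K_{h_1}(T_{ij}-t)K_{h_2}(S_{ik}-s)$. Define
$$\mathbf P=\sum_{i,j,k}\xi_iK_{ijk}\mathbf z_{ijk}\mathbf z_{ijk}^\top,\qquad\mathbf r=\sum_{i,j,k}\xi_iK_{ijk}\mathbf z_{ijk}\{U_i(T_{ij},S_{ik})+\epsilon_{ijk}\}.$$
Let $\bar{\mathbf P}=\mathrm E\mathbf P$ and $\bar{\mathbf r}=\mathrm E(\mathbf r\mid U_1,\dots,U_n)$.

*Step 1: moments.* Given $U_i$, apply Hoeffding's decomposition to subject $i$'s contribution to an entry of $\mathbf r-\bar{\mathbf r}$ or $\mathbf P-\bar{\mathbf P}$. It consists of a time average, a location average, a doubly centered average and, for $\mathbf r$, a noise average. Its variance is $O(w_i^2\omega_i)$.

For $k\ge2$, Rosenthal's inequality gives
$$\Big\|N_i^{-1}\Big\{\sum_j\big(1+K_{h_1}(T_{ij}-t)\big)^2\Big\}^{1/2}\Big\|_k\le C_k\{(N_ih_1)^{-1/2}+(N_ih_1)^{-1}\},$$
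and likewise for locations. Apply the Marcinkiewicz–Zygmund inequality to each average, using it in both indices for the doubly centered one. The contribution then has $L^k$ norm at most
$$C_kw_i(\omega_i^{1/2}+\omega_i)\le C_kn^{-\delta}v^{1/2}.\tag{16}$$
Rosenthal's inequality across subjects bounds the $L^k$ norms of the sums by $C_kv^{1/2}$.

The Lipschitz constants of these sums in $x$ are $O_p(n^C)$. A union bound over a sufficiently fine net of polynomial size gives, for every $\varepsilon>0$,
$$\sup_D(|\mathbf r-\bar{\mathbf r}|+|\mathbf P-\bar{\mathbf P}|)=O_p(n^\varepsilon v^{1/2}).$$

*Step 2: linearization.* Since $R$ is smooth, $\mathrm E\|\bar U\|_{H^4}^2=O(v_0)$. Sobolev embedding gives $\|\bar U\|_{C^2}=O_p(v_0^{1/2})$, where $v_0\le\max_iw_i=O(n^{-\delta})$.

With $\mathbf b=(\bar U,h_1\partial_t\bar U,h_2\partial_s\bar U)^\top$, the error $e_n$ is the first entry of
$$\mathbf P^{-1}\{(\mathbf r-\bar{\mathbf r})+(\bar{\mathbf r}-\bar{\mathbf P}\mathbf b)-(\mathbf P-\bar{\mathbf P})\mathbf b\}.$$
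The second term in braces is $O_p\{(h_1^2+h_2^2)v_0^{1/2}\}$, and the third is $O_p(n^\varepsilon v^{1/2}v_0^{1/2})$. With $\sigma_K^2=\int y^2K(y)\,dy$, we also have
$$\bar{\mathbf P}=f_Tf_S\operatorname{diag}(1,\sigma_K^2,\sigma_K^2)+O(h_1+h_2).$$
Hence, uniformly on $D$ and for some $\delta''>0$,
$$e_n=(\mathbf r-\bar{\mathbf r})_1/(f_Tf_S)+O_p(n^{-\delta''}v^{1/2}).\tag{17}$$

*Step 3: covariance.* Split the covariance of the leading term in (17) according to which indices coincide. Pairs that share only the time index contribute
$$\{A_3(x)A_3(x')\}^{1/2}\kappa(\tau-\tau')\rho(x,x')+O\{v_3(h_1+h_2)\}.$$
Pairs that share only the location index, or both indices, give the corresponding terms for $A_2^{1/2}G_S$ and $A_4^{1/2}G_I$. Pairs that share neither cancel against the covariance of $\bar{\mathbf r}$, up to a bounded multiple of
$$\sum_i\xi_i^2N_iM_i(N_i+M_i-1)=h_2v_2+h_1v_3+h_1h_2v_4 .$$
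After division by $\Sigma^{1/2}$, the leading term thus has the covariance of $G$, up to $O(h_1+h_2)$.

*Step 4: approximation.* We use the following consequence of [12, Proposition 2.1] and [11, Theorem 2]. Consider a sum of $n$ independent centered vectors of dimension $n^{O(1)}$, with coordinate variances bounded above and away from zero. Suppose that every coordinate of every summand has $L^k$ norm at most $C_kn^{-\delta}$, for all $k$. Take a centered Gaussian vector whose covariance differs entrywise from that of the sum by a polynomially small amount. Then the Kolmogorov distance between the two maximum norms tends to zero. In [12], one takes $B_n=n^{(1-\delta)/2}$ and a large moment order in condition (E.2).

By (16) and Step 3, this applies on the net of Step 1. The Lipschitz bound, Lemma 1(i) and (17) complete the proof. □

For the next lemma, let $F$ be regular on the $30$-neighborhood of a box $\Omega\subset\mathbb R^k$. Suppose that
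$$1-|\operatorname{Corr}\{F(\mathbf p),F(\mathbf p')\}|\ge c_0|\mathbf p-\mathbf p'|^2\quad\text{for }|\mathbf p-\mathbf p'|\le30 .$$
Then $\Lambda=\operatorname{Var}\nabla F$ is uniformly positive definite. Let $y_0\asymp\ell^{1/2}$, and suppose that $\Omega$ is covered by $\ell^{O(1)}e^{y_0^2/2}$ unit cubes. Put $r=\ell^{-2/5}$. A *peak* is a point $\mathbf p$ such that
$$\nabla F(\mathbf p)=0,\qquad y_0<|F(\mathbf p)|<y_0+\ell^{-1/4},\qquad\sup_{|\mathbf p'-\mathbf p|\le r}|\nabla^2F(\mathbf p')+F(\mathbf p)\Lambda(\mathbf p)|<\ell^{1/5}.$$
Counting high local maxima is classical; see [3] and, for recent work on stationary fields, [4]. We need the following version, which is uniform over changing fields.

**Lemma 3.** (i) *W.h.p. every $\mathbf p'\in\Omega$ with $|F(\mathbf p')|>y_0$ lies within $r$ of a peak $\mathbf p$ of the same sign, and $|F(\mathbf p')|\le|F(\mathbf p)|-c_0\ell^{1/2}|\mathbf p-\mathbf p'|^2$.*

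(ii) *Distinct peaks are more than $r$ apart. The expected number of peaks in $\Omega$ for which $|F|>y_0$ somewhere at distance between $r$ and $20$ is $O(\ell^{-\infty})$.*

(iii) *Uniformly in the position $\mathbf p$ and the allowed value $y$, peaks have intensity*
$$\{1+o(1)\}(2\pi)^{-(k+1)/2}\{\det\Lambda(\mathbf p)\}^{1/2}|y|^ke^{-y^2/2}.$$
*If $\Psi$ is a smooth vector field, jointly Gaussian with $F$, then requiring $\Psi(\mathbf p)\in E$ for a Borel set $E$ multiplies this expression by*
$$\Pr\{\Psi(\mathbf p)\in E\mid F(\mathbf p)=y,\ \nabla F(\mathbf p)=0\}+O(\ell^{-\infty}).$$

**Proof.** On the $r$-ball around a peak, the Hessian is definite with eigenvalues of order $\ell^{1/2}$. This gives the quadratic bound in (i) and the separation in (ii).

Call a grid point high if $|F|>y_0-\ell^{-1}$ there. The expected number of high points is $\ell^{O(1)}$. Each of the following has expected number $O(\ell^{-\infty})$:

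- pairs of high points at distance between $r/3$ and $21$, by Lemma 1(iii) and $\ell r^2=\ell^{1/5}$;
- grid points with $|F|>y_0+\ell^{-1/4}/2$;
- high points with $|\nabla^2F+F\Lambda|>\ell^{1/5}/2$, because $\nabla^2F+F\Lambda$ is independent of $F$ at the same point and has bounded variance.

Suppose that none occurs and that the bounds of Lemma 1(i) hold. If $F(\mathbf p')>y_0$, then $|F|\le y_0$ on the sphere of radius $r/2$ around $\mathbf p'$. The maximum of $F$ over the enclosed ball is thus attained at a critical point. This point is a peak, since $\ell^{1/2}r=o(\ell^{1/5})$. Negative values are treated in the same way, proving (i).

On the event of Lemma 1(i), distinct peaks counted in (ii) give distinct high pairs. Off that event, separation bounds their number by $n^C$. Taking $A$ large proves (ii).

For (iii), use the weighted Kac–Rice formula [3, Theorem 6.4 and Proposition 6.5]. It expresses the intensity as the density of $(F,\nabla F)$ at $(y,0)$, times the conditional expectation of $|\det\nabla^2F|$ on the required event. The density is $(2\pi)^{-(k+1)/2}(\det\Lambda)^{-1/2}e^{-y^2/2}$. On the Hessian event in the definition of a peak, $|\det\nabla^2F|\sim|y|^k\det\Lambda$. The conditional mean of $\nabla^2F(\mathbf p')$ is $-y\Lambda(\mathbf p)+O(\ell^{1/2}r)$, and conditioning does not increase variances or increment variances. By Borell–TIS, the Hessian event fails with conditional probability $O(\ell^{-\infty})$. □

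**Lemma 4** (*Arratia, Goldstein and Gordon [2, Theorem 2]*). *Let $(I_Q)$ be finitely many indicators, each independent of the family indexed outside a neighborhood $\mathcal B_Q\ni Q$. Their total variation distance from independent Poisson variables with the same means is at most*
$$4\sum_Q\sum_{Q'\in\mathcal B_Q}\mathrm EI_Q\,\mathrm EI_{Q'}+4\sum_Q\sum_{Q'\in\mathcal B_Q\setminus\{Q\}}\mathrm E(I_QI_{Q'}).$$
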